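# Energy Shaping by Horizontal Shaking: Global Stabilization of a Slender Damped Elastica on a Cart for All but a Discrete Set of Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flexible pendulum clamped to a cart buckles when it is heavy, and the number of its unstable modes grows without bound with the load. We study the untruncated, geometrically exact model: a uniform planar inextensible beam with a tip mass, Kelvin–Voigt damping and rotary inertia. The only input is the horizontal acceleration of the cart, on which no bound is imposed. The load and the positive damping coefficient are arbitrary. The beam must be sufficiently slender, that is, its rotary inertia must be positive and small relative to the other data. We show that fast sinusoidal horizontal shaking, without feedback, lifts such a beam from any buckled equilibrium and keeps it within a prescribed angle of the vertical. For all loads outside a locally finite set, we then construct a state feedback with at most two switches that globally stabilizes the upright beam and the cart position. The shaking shapes the potential energy through the apparent mass of the beam. The shaped energy has a gap in its critical values, and a boundary layer instability at the clamp carries the system across this gap.

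## 1. Introduction

Gandhi, Borja and Ortega [1] proposed an energy shaping controller for an ultra-flexible inverted pendulum on a cart. They used the one-mode model of [2] and the passivity-based PID of [3], and proved local stability. Their experiments showed higher modes, which that model omits. Their Lyapunov function cannot accommodate these modes. It multiplies the potential energy of the beam by a negative number, which creates a minimum only if every retained mode is unstable.

Later nonlinear designs for flexible and soft pendula also rest on finite-dimensional models. They include robust balancing [4], feedback for polynomial curvature models [5], energy-based swing-up [6] and numerical optimal control [7, 8]. The difficulty of the regime in which gravity dominates elasticity is emphasized in [8]. For distributed models, approximate controllability of a linear cantilever on a cart, without gravity, is proved in [9]. Local boundary stabilization of geometrically exact beams is proved in [10]. We know of no global stabilization result for the distributed pendulum on a cart under large loads.

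The aim of this paper is to provide one. For a planar inextensible beam with a tip mass and any positive Kelvin–Voigt damping, and with no bound on the cart acceleration, we prove the following.

- **Open-loop lifting (Theorem 1).** Fix any load, any angular tolerance and any $C^1$ initial angle profile with nonzero curvature at the clamp. If the beam is slender enough and starts at rest, a sinusoidal motion of the cart brings it within that tolerance of the vertical and keeps it there forever.
- **Global stabilization (Theorem 2).** Fix any load outside a locally finite set. If the beam is slender enough, a switched state feedback stabilizes the upright beam and the cart from every initial state whose angle and angular velocity are in $H^1$ and respect the clamp. The number of unstable modes is unrestricted.

Shaping a potential by vibration goes back to Kapitza [11], and was developed as a control method by Baillieul [12] and Bullo [13]. That *vertical* vibration can hold up an overlong column is the "Indian rope trick", analysed by linearization in [14]. Transverse vibration is used in [15] to keep a rod from falling into a sliding sleeve, which is a different mechanism.

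Here only horizontal vibration is available, and it pushes a rigid pendulum *away* from the vertical. In a slender beam this tendency is confined to a thin layer at the clamp. The layer bends slightly, and the bend converts part of the horizontal vibration into axial vibration, which stiffens the rest of the beam. Propositions 1 and 2 make this picture rigorous.

Section 2 presents the model. Section 3 develops the controller and proves the main results. Section 4 discusses their limitations.

**Notation:** Primes and dots denote derivatives in $s\in[0,1]$ and in $t$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The space $\mathcal V=\{\phi\in H^1:\phi(0)=0\}$ has norm $\|\phi\|_1=\|\phi'\|\ge\|\phi\|_\infty$. The operator $A$ is defined by $\langle A\phi,\psi\rangle=\langle\phi',\psi'\rangle$ on $\mathcal V$, and $\operatorname{dom}A=\{\phi\in H^2\cap\mathcal V:\phi'(1)=0\}$. For plane vectors, $a\wedge b=a_1b_2-a_2b_1$. Positive constants $c,C$ may change from line to line.

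## 2. System Dynamics and Problem Formulation

### 2.1. Euler–Lagrange model

We use the dynamic elastica with rotary inertia (see [16]), with damping added. Units are chosen so that the length, the mass per unit length and the bending stiffness equal one. The remaining parameters are all positive:

- the load $g$, which is the dimensionless gravity;
- the tip mass $m_0$ and the cart mass $M_c$;
- the damping coefficient $\nu$;
- the ratio $\varepsilon\le1$ of the radius of gyration of the cross-section to the length.

Let $z$ be the cart position, $\theta(s,t)$ the angle of the beam from the upward vertical, and $\kappa=\theta'$. The tangent, normal and centreline are
$$\mathbf t=(\sin\theta,\cos\theta),\qquad \mathbf n=(\cos\theta,-\sin\theta),\qquad \mathbf r(s)=ze_1+\int_0^s\mathbf t .$$
The clamp imposes $\theta(0)=0$, and the bending moment is $\kappa+\nu\dot\kappa$. Put $m(s)=m_0+1-s$ and $M=m(0)$. The kinetic energy is
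$$\tfrac12M_c\dot z^2+\tfrac12\int_0^1(|\dot{\mathbf r}|^2+\varepsilon^2\dot\theta^2)+\tfrac12m_0|\dot{\mathbf r}(1)|^2,$$
and the potential energy is
$$V(\theta)=\tfrac12\|\kappa\|^2+g\int_0^1m\cos\theta\ \ge\ -gM .$$

As in [1], we apply partial feedback linearization [17] and take the cart acceleration $u$ as the input. The equations of motion are
$$D(\theta)\ddot\theta+\mathcal C(\theta,\dot\theta)\dot\theta+A(\theta+\nu\dot\theta)=gm\sin\theta-G(\theta)u,\qquad \ddot z=u, \tag{1}$$
where $G(\theta)=m\cos\theta$ and
$$\begin{aligned}
(D(\theta)w)(s)&=\varepsilon^2w(s)+\int_0^1m(\max\{s,x\})\cos(\theta(s)-\theta(x))\,w(x)\,dx,\\
(\mathcal C(\theta,v)w)(s)&=\int_0^1m(\max\{s,x\})\sin(\theta(s)-\theta(x))\,v(x)w(x)\,dx .
\end{aligned}$$
The force on the cart is $\tau=(M_c+M)u+\frac d{dt}\langle G,\dot\theta\rangle$. As operators on $L^2$,
$$\varepsilon^2\le D\le\varepsilon^2+M,\qquad\|\mathcal C(\theta,v)\|\le M\|v\|,\qquad \dot D=\mathcal C+\mathcal C^*, \tag{2}$$
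where $\mathcal C$ without arguments means $\mathcal C(\theta,\dot\theta)$. Also $\mathcal C(\theta,v)w=\mathcal C(\theta,w)v$. The power balance is
$$\frac d{dt}\Big(\tfrac12\langle D\dot\theta,\dot\theta\rangle+V\Big)=-\nu\|\dot\theta\|_1^2-u\langle G,\dot\theta\rangle\le-\frac\nu2\|\dot\theta\|_1^2+\frac{M^2u^2}{2\nu}. \tag{3}$$

The state is $\mathbf x=(\theta,\dot\theta,z,\dot z)\in\mathcal V\times\mathcal V\times\mathbb R^2$. We measure it in the energy norm $|\mathbf x|=\|\theta\|_1+\|\dot\theta\|+|z|+|\dot z|$.

**Problem formulation:** Find a controller for (1) under which $\mathbf x=0$ is stable and attracts every solution.

**Remark 1.** The equilibria of the beam for $u=0$ solve $\theta''+gm\sin\theta=0$ with $\theta(0)=\theta'(1)=0$. Shooting from $s=1$ gives an analytic map $\theta(1)\mapsto\theta(0)$ that differs from the identity by at most $gM$. Hence there are finitely many equilibria. By uniqueness for this ODE, every nonzero equilibrium has $\theta'(0)\neq0$. We call these the *buckled* equilibria.

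### 2.2. Parabolic form of the model

Replace the right side of the beam equation in (1) by a general force $f$, and put $\eta=\theta+\nu\dot\theta$. Then
$$D\dot\eta+\nu A\eta=\mathcal F,\qquad \theta(t)=e^{-(t-t_0)/\nu}\theta(t_0)+\frac1\nu\int_{t_0}^te^{-(t-t')/\nu}\eta(t')\,dt', \tag{4}$$
with $\mathcal F=D\dot\theta-\nu\mathcal C\dot\theta+\nu f$. Testing with $\eta$ and with $\dot\eta$ gives
$$\begin{aligned}
\tfrac d{dt}\langle D\eta,\eta\rangle+2\nu\|\eta\|_1^2&=2\langle\mathcal F,\eta\rangle+\langle\dot D\eta,\eta\rangle,\\
\varepsilon^2\|\dot\eta\|^2+\nu\tfrac d{dt}\|\eta\|_1^2&\le\varepsilon^{-2}\|\mathcal F\|^2 .
\end{aligned} \tag{5}$$

These estimates yield the following *smoothing property*. Suppose that $\eta,\mathcal F,\dot\theta$ are bounded in $L^2$ on a time interval. Then, on subintervals of length at most one, $\eta$ is uniformly bounded in $L^2_t\mathcal V$. At any fixed positive distance from the initial time, it is also uniformly bounded in
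$$\mathcal W=H^1_tL^2\cap L^2_t(\operatorname{dom}A)\subset C_t\mathcal V .$$
By the Aubin–Lions–Simon lemma [18], $\mathcal W$ embeds compactly in $C_tL^2\cap L^2_t\mathcal V$.

**Lemma 1.** *Let $f\in L^2$ and $u\in\mathbb R$ be functions of time and state. Assume that they are continuous in $t$, and bounded and Lipschitz on bounded subsets of $C[0,1]\times L^2\times\mathbb R^2$, uniformly in $t$. Then every initial state in $\mathcal V\times\mathcal V\times\mathbb R^2$ has a unique solution with $\eta$ locally in $\mathcal W$. It exists as long as $|\mathbf x|$ stays bounded. On compact time intervals it depends continuously on the initial state in the energy norm.*

*Proof.* Apply the Galerkin method to $\eta$ in the eigenbasis of $A$, with $\theta$ given by (4). Estimates (5) bound the approximations in $\mathcal W$, on an interval whose length depends only on a bound for $|\mathbf x(0)|$. The compact embedding allows passage to the limit.

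For two solutions, $e=\eta-\tilde\eta$ satisfies
$$D(\theta)\dot e+\nu Ae=\mathcal F-\tilde{\mathcal F}-(D(\theta)-D(\tilde\theta))\dot{\tilde\eta}.$$
Test this with $e$. The sum of $\langle D(\theta)e,e\rangle$, $\|\theta-\tilde\theta\|_1^2$ and the squared difference of the cart states then has derivative at most $C(1+\|\dot{\tilde\eta}\|)$ times itself. Gronwall's lemma gives uniqueness and continuous dependence. ∎

By (3), solutions of (1) with bounded $u$ are global.

### 2.3. The apparent mass

Define
$$h(\theta)=D(\theta)^{-1}G(\theta),\qquad\mu(\theta)=M-\langle G,h\rangle .$$
After $\ddot\theta$ is eliminated, the coefficient of $u$ in the force $\tau$ is $M_c+\mu$. Thus $\mu$ is the mass of the beam as felt by the cart. The sum $M_c+\mu$ is the distributed version of the coefficient $D_4-D_z^2/D_\theta$ in the linearizing feedback of [1]. By (2),
$$\nabla\mu=2(m\sin\theta)h+2\,\mathcal C(\theta,h)^*h, \tag{6}$$
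which is a Lipschitz map from $C[0,1]$ to $L^2$.

On $H^1(0,1;\mathbb R^2)$ introduce the inner product
$$[N,Z]=\int_0^1N'\cdot Z'+\frac{N(1)\cdot Z(1)}{m_0}+\frac1{\varepsilon^2}\int_0^1(N\cdot\mathbf n)(Z\cdot\mathbf n),$$
with norm $|Z|_\theta$. By Cauchy–Schwarz, $\|Z\|_\infty\le\sqrt M\,|Z|_\theta$.

**Lemma 2.** *For $\theta\in\mathcal V$ let $N(s)=m(s)e_1-\int_0^1m(\max\{s,x\})h(x)\mathbf n(x)\,dx$ and $\Gamma=N\wedge N'$. Then*
$$N''=\varepsilon^{-2}(N\cdot\mathbf n)\mathbf n,\qquad N'(0)=-e_1,\qquad N(1)=-m_0N'(1). \tag{7}$$
*Moreover:*

1. *$[N,Z]=Z_1(0)$ for all $Z$, and $\mu=N_1(0)=|N|_\theta^2$;*
2. *$\langle\nabla\mu,\phi\rangle=2\langle\Gamma,\phi'\rangle$ for all $\phi\in\mathcal V$;*
3. *$0\le\mu\le M$ and $\mu\le\varepsilon^2+2\varepsilon(1+\sqrt M\|\kappa\|)$.*

*Proof.* The equation $Dh=G$ says that $N\cdot\mathbf n=\varepsilon^2h$. Also $N'=-e_1+\int_0^sh\mathbf n$ and $N_1(0)=\mu$. This gives (7), and integration by parts gives (1).

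It follows that $\mu=\max_Z(2Z_1(0)-|Z|_\theta^2)$, with maximizer $N$. Differentiating in $\theta$ gives $\nabla\mu=2h\,N\cdot\mathbf t$. Since $\Gamma'=-h\,N\cdot\mathbf t$ and $\Gamma(1)=0$, claim (2) follows.

The bounds $0\le\mu\le M$ follow from (1) and the definition. The function $f=N\cdot\mathbf n$ satisfies $f(0)=\mu$, $\|f\|\le\varepsilon\sqrt\mu$ and $\|f'\|\le\sqrt\mu(1+\sqrt M\|\kappa\|)$. Now use $f(0)^2\le\|f\|^2+2\|f\|\|f'\|$. ∎

## 3. Energy Shaping Control

For an intensity $k>0$ and a frequency $\omega$, the shaking input is
$$u=\alpha\omega\cos\omega t,\qquad \alpha=2\sqrt a,\qquad a=k/\varepsilon. \tag{8}$$
A cart starting at rest at the origin then follows $z=(\alpha/\omega)(1-\cos\omega t)$. We will choose first $k$ large, then $\varepsilon$ small, and finally $\omega$ large.

### 3.1. Identification of the shaped energy

In this subsection $k$ and $\varepsilon$ are fixed. Define
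$$V_d=V-a\mu,\qquad H_d(\theta,w)=\tfrac12\langle D(\theta)w,w\rangle+V_d(\theta).$$
The *averaged system* is
$$D\ddot\theta+\mathcal C\dot\theta+A(\theta+\nu\dot\theta)=gm\sin\theta+a\nabla\mu(\theta). \tag{9}$$
Along its solutions, $\frac d{dt}H_d(\theta,\dot\theta)=-\nu\|\dot\theta\|_1^2$.

**Lemma 3.** *Every solution of (9) is global and satisfies $\|\dot\theta(t)\|\to0$. The orbit of $\theta$ is precompact in $\mathcal V$, and its limit points are critical points of $V_d$. In particular, $H_d$ converges to a critical value of $V_d$. The same holds for (1), with $V$ in place of $V_d$, if $u$ is bounded and square integrable.*

*Proof.* The energy balance bounds $\|\theta\|_1$, $\|\dot\theta\|$ and $\int_0^\infty\|\dot\theta\|_1^2$. By the smoothing property, $\dot\theta$ is uniformly continuous in $L^2$, so it tends to zero. The integral in (4) is bounded in $\operatorname{dom}A$, which gives precompactness. If $\theta(t_j)$ converges with $t_j\to\infty$, integrating the equation over $[t_j,t_j+1]$ shows that the limit is a critical point. ∎

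To compare (1) with (9), we must remove the fast part of the velocity. The usual choice $-\dot z\,h$ violates the clamp condition, so we use a viscous version of it. On complexified $L^2$ put
$$\mathcal R_\omega=\Big(D(\theta)+\frac{\nu}{i\omega}A\Big)^{-1},\qquad h_\omega=\mathcal R_\omega G,\qquad\zeta=-i\alpha e^{i\omega t}.$$
The *slow velocity* is
$$w=\dot\theta+\operatorname{Re}(\zeta h_\omega(\theta)).$$

**Lemma 4.** *Consider solutions of (1), (8).*

1. *Let $\theta(0)=\theta_0\in\mathcal V$ and $\dot\theta(0)=0$. As $\omega\to\infty$, the pair $(\theta,w)$ converges in $\mathcal V\times L^2$ to the solution $(\theta,\dot\theta)$ of (9) with the same data. Also $\|\operatorname{Im}h_\omega(\theta)\|\to0$. Both limits are uniform on bounded time intervals.*
2. *Let $\omega_j\to\infty$ and $T_j\to\infty$. Let $(\theta_j,w_j)$ be time translates of solutions, uniformly bounded in $\mathcal V\times L^2$ on $[-T_j,0]$. Then a subsequence converges in $\mathcal V\times L^2$, locally uniformly on $(-\infty,0]$, to a solution of (9).*

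*Proof.* The real and imaginary parts of the form defining $\mathcal R_\omega$ give
$$\|\mathcal R_\omega f\|\le\varepsilon^{-2}\|f\|,\qquad\|\mathcal R_\omega f\|_1\le C\sqrt\omega\,\|f\|.$$
For $\phi\in\operatorname{dom}A$ we have $\mathcal R_\omega D\phi-\phi=-\frac\nu{i\omega}\mathcal R_\omega A\phi\to0$. By density, $\mathcal R_\omega\to D^{-1}$ strongly. The derivative of $h_\omega$ in the direction $v$ is
$$\partial h_\omega[v]=-\mathcal R_\omega\big((m\sin\theta)v+(\mathcal C(\theta,v)+\mathcal C(\theta,v)^*)h_\omega\big).$$
Hence $h_\omega\to h$ and $\partial h_\omega[v]\to\partial h[v]$ in $L^2$. Both maps are Lipschitz on bounded subsets of $C[0,1]\times L^2$, uniformly in $\omega$.

Put $\chi=\theta+\nu w$. Since $\operatorname{Re}(\zeta(i\omega D+\nu A)h_\omega)=Gu$, the large input cancels exactly:
$$D\dot\chi+\nu A\chi=D\dot\theta+\nu\big\{-\mathcal C\dot\theta+gm\sin\theta+D\operatorname{Re}(\zeta\,\partial h_\omega[\dot\theta])\big\}, \tag{10}$$
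where $\dot\theta=w-\operatorname{Re}(\zeta h_\omega)$.

Suppose that $(\theta,w)$ is bounded in $\mathcal V\times L^2$. Then the right side of (10) is bounded in $L^2$ uniformly in $\omega$, so the smoothing property applies to $\chi$. Moreover, $\nu\dot\theta=\chi-\theta-\nu\operatorname{Re}(\zeta h_\omega)$, and both $h_\omega$ and its time derivative are $O(\sqrt\omega)$ in $\mathcal V$. Integration by parts therefore gives
$$\theta(t)=e^{-(t-t_0)/\nu}\theta(t_0)+\frac1\nu\int_{t_0}^te^{-(t-t')/\nu}\chi(t')\,dt'+O(\omega^{-1/2})\quad\text{in }\mathcal V. \tag{11}$$

In case (2), a subsequence of $\chi_j$ converges locally, weakly in $\mathcal W$ and strongly in $C_tL^2\cap L^2_t\mathcal V$. Letting $t_0\to-\infty$ in (11) shows that $\theta_j$ converges locally uniformly in $\mathcal V$. The limit satisfies $\dot\theta=w$.

The right side of (10) is a quadratic polynomial in $\zeta,\bar\zeta$ whose coefficients converge boundedly in $L^2$. By the Riemann–Lebesgue lemma it converges weakly to the mean of the limiting polynomial. By (6), the quadratic terms in the braces have mean
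$$-\tfrac{\alpha^2}2\big(\mathcal C(\theta,h)h+D\,\partial h[h]\big)=\tfrac{\alpha^2}2\big((m\sin\theta)h+\mathcal C(\theta,h)^*h\big)=a\nabla\mu .$$
So the limit solves (9).

In case (1), first assume that $(\theta,w)$ is bounded on $[0,T]$ uniformly in $\omega$. We have $w(0)=\alpha\operatorname{Im}h_\omega(\theta_0)\to0$. Testing (10) with $\chi-\theta_0$ gives
$$\|\chi(t)-\theta_0\|^2+\int_0^t\|\chi-\theta_0\|_1^2\le Ct+o(1).$$
With this estimate and (11), the preceding argument gives subsequential convergence uniformly on $[0,T]$. The limit $\chi$ is bounded in $\mathcal V$ along a sequence of times tending to zero, so by (5) it lies in $\mathcal W$ up to $t=0$. Lemma 1 identifies the limit.

Finally, the first estimate in (5), applied to (10), together with (11), shows that any bound on $(\theta,w)$ persists, with a larger constant, for a further time independent of $\omega$. The averaged solution is bounded, so convergence extends in steps of fixed length to every $[0,T]$. ∎

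### 3.2. A gap in the critical values

Put
$$c_k=-\tfrac12Mk^2+gM+1,\qquad\delta_k=\frac{3\sqrt{1+gM}}{m_0k}.$$

**Proposition 1.** *There is $k_1=k_1(g,m_0)$ such that, for each $k\ge k_1$ and all sufficiently small $\varepsilon$:*

1. *$V_d(\theta)\le c_k$ implies $\|\theta\|_\infty\le\delta_k$;*
2. *every critical value of $V_d$ is either less than $c_k$ or greater than $-k-gM-1$.*

*Proof.* Fix $k$ large enough that $c_k<0$. Take any sequence $\varepsilon\to0$ and any $\theta=\theta_\varepsilon$ with $V_d(\theta)\le0$. It suffices to verify the claims along a subsequence.

*Step 1: compactness.* By Lemma 2(3), $\|\kappa\|$ and $a\mu$ are bounded. Put $P=\sqrt a\,N$, so that $|P|_\theta^2=a\mu$. Define
$$F=P\cdot\mathbf n,\qquad p=P\cdot\mathbf t,\qquad\beta=\sqrt{1+2p^2},$$
$$X=P'\cdot\mathbf n=F'+\kappa p,\qquad Y=P'\cdot\mathbf t=p'-\kappa F .$$
Then $F$ and $p$ are bounded in $H^1$, and $\|F\|=O(\varepsilon)$. Hence $\|F\|_\infty=O(\sqrt\varepsilon)$ and $F'\rightharpoonup0$ in $L^2$.

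Along a subsequence, $a\mu\to\Lambda$, and $(\theta,p,\beta)\to(\bar\theta,\bar p,\bar\beta)$ uniformly and weakly in $H^1$. Consequently $Y\rightharpoonup\bar p'$. Write $\bar\kappa=\bar\theta'$, $p_0=\bar p(0)$ and $\beta_0=\bar\beta(0)$.

Since $\sqrt aF(0)=a\mu$, we have $F(0)^2/\varepsilon\to\Lambda^2/k$. Since $\|F^2/\varepsilon\|\to0$, integration by parts gives
$$-\frac2\varepsilon\int_0^1(1-s)\frac{FF'}{\beta^j}\ \longrightarrow\ \frac{\Lambda^2}{k\beta_0^j},\qquad j=1,2. \tag{12}$$

*Step 2: proof of (1).* Write $-a\mu=|P|_\theta^2-2a\mu$ and use the identity
$$\tfrac12\kappa^2+X^2=\frac{F'^2}{\beta^2}+\frac{\beta^2}2\Big(\kappa+\frac{2pF'}{\beta^2}\Big)^2 .$$
By (12),
$$\liminf\Big\{\int\Big(\frac{F'^2}{\beta^2}+\frac{F^2}{\varepsilon^2}\Big)-2a\mu\Big\}\ge\frac{\Lambda^2}{k\beta_0}-2\Lambda\ge-k\beta_0 .$$
Let $I(p)=\|p'\|^2+p(1)^2/m_0$. Weak lower semicontinuity gives
$$\liminf V_d\ge-gM+\int\bar p^2\bar\kappa^2+I(\bar p)-k\beta_0 .$$
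Direct computation shows that
$$I(\bar p)=\frac{p_0^2}M+I\Big(\bar p-\frac{p_0m}M\Big),\qquad\frac{p_0^2}M-k\beta_0=\frac{(\beta_0-kM)^2-1}{2M}-\frac{Mk^2}2 .$$
If $V_d\le c_k$ along the sequence, it follows that
$$\frac{(\beta_0-kM)^2}{2M}+I\Big(\bar p-\frac{p_0m}M\Big)+\int\bar p^2\bar\kappa^2\le2(1+gM).$$
The first two terms force $|\bar p|\ge km_0/\sqrt2-C$, with $C=C(g,m_0)$. For large $k$ this is at least $km_0/2$. The third term then gives $\|\bar\theta\|_\infty\le\|\bar\kappa\|<\delta_k$. Uniform convergence proves (1).

*Step 3: limits of critical points.* Now let each $\theta$ be critical. Put $S(s)=g\int_s^1m\sin\theta$, so that $|S|\le gM$. By Lemma 2(2), $\kappa=S+2a\Gamma$, that is,
$$\kappa=S-2pX+2FY. \tag{13}$$
In the moving frame, (7) reads
$$\begin{gathered}X'=\varepsilon^{-2}F-\kappa Y,\qquad Y'=\kappa X,\\ (X,Y)(0)=(-\sqrt a,0),\qquad m_0(X,Y)(1)=-(F,p)(1).\end{gathered} \tag{14}$$
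In particular $Y$ is uniformly bounded. Solving (13) together with $X=F'+\kappa p$ gives, uniformly in $s$,
$$X=\frac{pS+F'}{\beta^2}+O(\sqrt\varepsilon),\qquad\kappa=\frac{S-2pF'}{\beta^2}+O(\sqrt\varepsilon). \tag{15}$$
Hence $\bar\kappa=\bar S/\bar\beta^2$, where $\bar S$ is the uniform limit of $S$.

Multiply the first equation in (14) by $\phi F$, with $\phi\in C^1[0,1]$, and integrate by parts. Using (15) and $F'\rightharpoonup0$, we obtain
$$\int\phi\Big(\frac{F'^2}{\beta^2}+\frac{F^2}{\varepsilon^2}\Big)\longrightarrow\phi(0)\Lambda. \tag{16}$$
So both densities concentrate at the clamp. In particular, $F/\varepsilon\to0$ in $L^1$.

Next multiply the same equation by $2\varepsilon(1-s)X$ and integrate. The left side is $-\varepsilon a+\varepsilon\|X\|^2$, which tends to $-k$. By (15) and (12), the right side tends to $-\Lambda^2/(k\beta_0^2)$. Therefore
$$\Lambda=k\beta_0 .$$
Now (12) and (16) give $\int(1-s)(F'/\beta+F/\varepsilon)^2\to0$. The two densities in (16) thus carry equal mass in the limit, and
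$$\frac{F'^2}{\beta^2}\,ds\ \rightharpoonup\ \frac{k\beta_0}2\times(\text{unit mass at }s=0).$$

Insert this and (15) in $Y(s)=\int_0^s\kappa X$. For every $s\in(0,1]$,
$$Y(s)\to-\frac{kp_0}{\beta_0}+\int_0^s\bar\kappa^2\bar p .$$
Together with $Y\rightharpoonup\bar p'$ and (14), this yields
$$\bar p''=\bar\kappa^2\bar p,\qquad\bar p'(0)=-\frac{kp_0}{\beta_0},\qquad m_0\bar p'(1)=-\bar p(1). \tag{17}$$
In the same way, $\frac12\|\kappa\|^2\to\frac12\|\bar\kappa\|^2+kp_0^2/\beta_0$. Hence
$$V_d(\theta)\longrightarrow V(\bar\theta)-\frac k2\Big(\beta_0+\frac1{\beta_0}\Big). \tag{18}$$

*Step 4: proof of (2).* If $p_0=0$, the limit (18) is at least $-gM-k$.

If $p_0\ne0$, then $\bar p(1)\neq0$ by (17). The function $q=\bar p/\bar p(1)$ solves
$$q''=\bar\kappa^2q,\qquad q(1)=1,\qquad q'(1)=-1/m_0,$$
with $|\bar\kappa|\le gM$. So $1\le q\le C$ and $0<-q'\le C$. Here and below the constants depend only on $g$ and $m_0$.

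By (17), $\beta_0=k\,q(0)/|q'(0)|\ge ck$. For large $k$ this gives $|\bar p|\ge ck$ on $[0,1]$, and so $|\bar\kappa|=|\bar S|/\bar\beta^2\le Ck^{-2}$. Returning to the equation for $q$, we find $q=m/m_0+O(k^{-4})$ in $C^1$. Therefore $\beta_0=kM+O(k^{-3})$. The limit (18) is then at most $-\frac12Mk^2+gM+O(k^{-2})$, which is less than $c_k$ for large $k$. ∎

### 3.3. Crossing the gap

We next show that a bent beam dissipates enough energy to fall below the upper family of critical values. The cause is an instability in a layer of width $\varepsilon$ at the clamp. Define
$$E(s)=e^{-s/\varepsilon},\qquad\psi=\varepsilon^{-1/2}E,\qquad y=\langle\psi,\kappa\rangle,\qquad\varrho=\|E^{1/2}\kappa\|+\varepsilon .$$
Then $\frac13\le\|\psi\|^2\le\frac12$ and $|y|\le\varrho$.

**Lemma 5.** *For each $B>0$ there is $C=C(B,m_0)$ such that, whenever $\|\kappa\|\le B$,*
$$\|\varepsilon^{-1}\Gamma-\sigma y\psi\|\le C(\sqrt\varepsilon\,\varrho+y^2),\qquad|\varepsilon^{-1}\mu-1|\le C(\sqrt\varepsilon+y^2),$$
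*for a number $\sigma=\sigma(\theta,\varepsilon)\in[1/C,C]$.*

*Proof.* Put $N^0=\varepsilon E\mathbf n$ and $\tilde N=N-N^0$. Then $(N^0)'=-E\mathbf n-\varepsilon E\kappa\mathbf t$. Use $\mathbf n\cdot Z'=(Z\cdot\mathbf n)'+\kappa Z\cdot\mathbf t$, integrate by parts and apply Lemma 2(1). This gives
$$[\tilde N,Z]=\int E\kappa\,Z\cdot\mathbf t+\varepsilon\int E\kappa\,Z'\cdot\mathbf t+\Big(1-\frac\varepsilon{m_0}\Big)E(1)(Z\cdot\mathbf n)(1).$$
We have $|(Z\cdot\mathbf t)(s)-Z_2(0)|\le C\sqrt s\,|Z|_\theta$, $\int sE\le\varepsilon^2$ and $E(1)\le C\varepsilon^2$. Therefore
$$[\tilde N,Z]=\sqrt\varepsilon\,y\,Z_2(0)+\ell(Z),\qquad|\ell(Z)|\le C\varepsilon\varrho\,|Z|_\theta. \tag{19}$$

Let $\sigma$ be the squared norm of the functional $Z\mapsto Z_2(0)$ with respect to $|\cdot|_\theta$. Then $\sigma\le M$, and testing with $Z=\mathbf t$ gives $\sigma\ge(B^2+1/m_0)^{-1}$. Put $b=\sqrt\varepsilon|y|+\varepsilon\varrho$. By (19) and the Riesz representation,
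$$|\tilde N|_\theta\le Cb,\qquad\tilde N_2(0)=\sigma\sqrt\varepsilon\,y+O(\varepsilon\varrho).$$

Now
$$\Gamma=E\,\tilde N\cdot\mathbf t-\varepsilon E\kappa\,N\cdot\mathbf n+N\wedge\tilde N' .$$
In $L^2$, the first term is $E\tilde N_2(0)+O(\varepsilon b)$. The other two are $O(\varepsilon b+b^2)$, because $\|N\|_\infty\le\varepsilon+Cb$. Since $\varepsilon b+b^2\le C(\varepsilon^{3/2}\varrho+\varepsilon y^2)$, the first estimate follows.

For the second, $\mu-\varepsilon=\tilde N_1(0)=[N,\tilde N]=|\tilde N|_\theta^2+\ell(N^0)$, and $|N^0|_\theta\le C\sqrt\varepsilon$. ∎

**Proposition 2.** *Let $\theta_0\in\mathcal V\cap C^1[0,1]$ satisfy $\theta_0'(0)\ne0$. For every sufficiently large $k$, and then all sufficiently small $\varepsilon$, the solution of (9) with data $(\theta_0,0)$ satisfies $\lim_{t\to\infty}H_d<c_k$.*

*Proof.* By reflection, assume $\theta_0'(0)>0$. Then
$$y(0)=\sqrt\varepsilon\,(\theta_0'(0)+o(1)),$$
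and Lemma 5 gives $H_d(\theta_0,0)=V(\theta_0)-k+o(1)$ as $\varepsilon\to0$.

Suppose that the conclusion fails. By Lemma 3 and Proposition 1(2), the limit of $H_d$ then exceeds $-k-gM-1$. Hence, with $R^2=(V(\theta_0)+gM+2)/\nu$,
$$\int_0^\infty\|\dot\kappa\|^2\le R^2,\qquad\|\kappa(t)-\kappa(t')\|\le R\sqrt{|t-t'|}. \tag{20}$$
We show that $y$ grows too fast for (20) to hold.

Put $B_0=(\|\theta_0\|_1^2+4gM+2)^{1/2}$ and $B=B_0+R+1$. The constants below are independent of $k$ and $\varepsilon$, and we take $k\sqrt\varepsilon$ as small as needed. Let $y_*\in(0,1)$ be a small constant, fixed below. We work on $[0,t_2]$, where $t_2\le\infty$ is the first time at which $\|\kappa\|=B$ or $|y|=y_*$.

*Step 1: a differential inequality.* By Lemma 5, $\|a\Gamma\|\le C(1+k|y|)$. The kinetic energy satisfies
$$\tfrac12\tfrac d{dt}\langle D\dot\theta,\dot\theta\rangle=-\nu\|\dot\kappa\|^2-\langle\kappa-S-2a\Gamma,\dot\kappa\rangle,$$
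with $S$ as in (13). Therefore
$$\langle D\dot\theta,\dot\theta\rangle+\nu\int_0^t\|\dot\kappa\|^2\le C\Big(t+k^2\int_0^ty^2\Big). \tag{21}$$

Let $\Psi(s)=\int_0^s\psi$, so that $0\le\Psi\le\sqrt\varepsilon$. Define
$$J=y+\frac1\nu\Big(\langle D\dot\theta,\Psi\rangle-\int_0^t\langle\mathcal C^*\dot\theta,\Psi\rangle\Big).$$
By (2), the time integral is at most $M\sqrt\varepsilon\int_0^t\|\dot\kappa\|^2$ in absolute value. By (20), this is at most $MR\sqrt\varepsilon(\int_0^t\|\dot\kappa\|^2)^{1/2}$. So (21) gives
$$|J-y|\le C\sqrt\varepsilon\Big(t+k^2\int_0^ty^2\Big)^{1/2}. \tag{22}$$

Testing (9) with $\Psi$ gives
$$\nu\dot J=-y+\langle S,\psi\rangle+2k\langle\varepsilon^{-1}\Gamma,\psi\rangle .$$
Here $|\langle S,\psi\rangle|\le gM\sqrt\varepsilon$, and (20) gives $\varrho\le C\sqrt\varepsilon+R\sqrt t$. Apply Lemma 5, and fix $y_*$ so small that its quadratic error is absorbed by the linear term. For large $k$ and $y\ge0$ we obtain
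$$\dot J\ge4\lambda y-C\sqrt\varepsilon\,(1+k\sqrt t),\qquad\lambda=ck. \tag{23}$$

*Step 2: exponential growth.* We claim that, up to time $t_2$,
$$J(t)\ge\tfrac12J(0)e^{\lambda t},\qquad|J-y|\le\tfrac12J. \tag{24}$$
Both inequalities are strict at $t=0$, where $J=y\ge c\sqrt\varepsilon$. As long as they hold, $\sqrt\varepsilon\le CJe^{-\lambda t}$, and hence $\sqrt{\varepsilon t}\le CJ/\sqrt k$. The error term in (23) is then at most $C\sqrt k\,J\le\lambda J$. Thus
$$\dot J\ge\lambda J .$$
This gives $J\ge J(0)e^{\lambda t}$ and $\int_0^ty^2\le CJ^2/k$. By (22),
$$|J-y|\le C(k^{-1/2}+\sqrt{\varepsilon k})J\le\tfrac14J .$$
Both inequalities in (24) are improved, so they persist by continuity. In particular $t_2<\infty$.

*Step 3: contradiction.* Take $k>1/y_*$, and $\varepsilon$ so small that $y(0)<1/k$. While $y\le1/k$, Lemma 5 gives
$$a\mu(\theta)-a\mu(\theta_0)\le C(k^{-1}+k\sqrt\varepsilon)\le1 .$$
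Since $H_d$ is nonincreasing, $\|\kappa\|\le B_0$ during this period. So $y$ first reaches $1/k$ at a time $t_1<t_2$, and $\|\kappa(t_1)\|\le B_0$.

By Step 2, $t_2-t_1\le\lambda^{-1}\log(3ky_*)$, which is less than one for large $k$. Then (20) gives $\|\kappa(t_2)\|<B$, so $y(t_2)=y_*$. Using (20) once more,
$$y_*-\frac1k\le R\Big(\frac{\log(3ky_*)}{ck}\Big)^{1/2}.$$
This is false for large $k$. ∎

### 3.4. Balancing controller

Shaking makes $\|\theta\|_\infty$ small, but it does not make the bending energy small. We therefore need a local controller whose domain of attraction is independent of both $\varepsilon$ and the bending energy. The design uses the classical idea of placing the poles of the unstable modes [19, 20]. The work lies in obtaining this uniformity.

Let $D_0\ge0$ be the integral operator with kernel $m(\max\{s,x\})$, and put
$$L=A-gm,\qquad Q(\lambda)=\lambda^2D_0+\nu\lambda A+L .$$
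We call the load $g$ **regular** if $L$ is invertible and $\langle m,\phi\rangle\ne0$ for every $\lambda>0$ and every nonzero $\phi\in\ker Q(\lambda)$. This condition does not involve $\varepsilon$.

**Lemma 6.** *For fixed $\nu,m_0>0$, every interval $(0,\bar g]$ contains only finitely many loads that are not regular.*

*Proof.* The operator $L$ is singular for only finitely many $g\le\bar g$. If $Q(\lambda)\phi=0$ with $\lambda>0$ and $\phi\neq0$, testing with $\phi$ gives $1+\nu\lambda\le\bar gM$. Moreover,
$$m^{-1}(A+xD_0)\phi=\gamma\phi,\qquad x=\frac{\lambda^2}{1+\nu\lambda},\qquad\gamma=\frac g{1+\nu\lambda}.$$
So $x$ lies in a fixed compact interval and $\gamma\le\bar g$.

In $L^2(m\,ds)$, the operator on the left is a self-adjoint operator with compact resolvent plus $x$ times a bounded symmetric one. By Rellich's theorem [21, Theorem VII.3.9], it has an orthonormal eigenbasis $\phi_j(x)$ and eigenvalues $\gamma_j(x)$ that are analytic in $x\in\mathbb R$. The $\gamma_j$ are nondecreasing, so only finitely many of them take values at most $\bar g$ for $x\ge0$.

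At $x=0$ the eigenvalues are simple, and $\gamma_j\langle m,\phi_j\rangle=\phi_j'(0)\ne0$. Hence the relevant functions $\langle m,\phi_j(x)\rangle$ and $\gamma_j(x)-\gamma_l(x)$, $j\neq l$, have finitely many zeros in the compact interval. The second regularity condition can fail only at such a zero. Each zero determines $\lambda$ and finitely many values $g=(1+\nu\lambda)\gamma_j(x)$. ∎

Fix a regular load, and let $d$ be the number of negative eigenvalues of $L$. This number tends to infinity with $g$. The ordered eigenvalues of $Q(\lambda)$ are continuous and strictly increasing in $\lambda\ge0$, and they are positive for large $\lambda$. So there are $\lambda_1,\dots,\lambda_d>0$ and nonzero $\phi_j\in\operatorname{dom}A$ with $Q(\lambda_j)\phi_j=0$. Regularity makes each kernel one-dimensional, so the $\lambda_j$ are distinct.

Define
$$\xi_j=\langle D(\theta)\dot\theta,\phi_j\rangle-\lambda_j^{-1}\langle L\phi_j,\theta\rangle,\qquad\xi=(\xi_1,\dots,\xi_d,z,\dot z)^\top .$$
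For the linearized model with $\varepsilon=0$, these variables obey
$$\dot\xi_j=\lambda_j\xi_j-\langle m,\phi_j\rangle u,\qquad\ddot z=u. \tag{25}$$
This system is controllable by the Hautus test. Choose a row vector $K$ such that
$$u=K\xi \tag{26}$$
gives (25) a Hurwitz closed-loop matrix $A_K$. Let $\Pi>0$ solve $A_K^\top\Pi+\Pi A_K=-\mathrm{Id}$.

**Proposition 3.** *For a regular load there are $\delta,\varepsilon_1,c,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_1$ and*
$$s_0:=\|\theta(0)\|_\infty+\|\dot\theta(0)\|+|z(0)|+|\dot z(0)|\le\delta,$$
*then the solution of (1), (26) is global and*
$$\|\theta(t)-e^{-t/\nu}\theta(0)\|_1+\varepsilon\|\dot\theta(t)\|+|z(t)|+|\dot z(t)|\le Ce^{-ct}s_0 .$$

*Proof.* All constants are independent of $\varepsilon$ and of $\|\theta(0)\|_1$.

*Step 1: removing the initial curvature.* Put $q=e^{-t/\nu}\theta(0)$ and $\vartheta=\theta-q$. Since $q+\nu\dot q=0$, the function $q$ produces no bending moment. Define $\tilde\xi$ like $\xi$, with
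$$\tilde\xi_j=\langle D(\theta)\dot\vartheta,\phi_j\rangle-\lambda_j^{-1}\langle L\phi_j,\vartheta\rangle .$$
Because $L\phi_j\in L^2$, we have $|\xi-\tilde\xi|\le C\|q\|_\infty$. Equation (1) becomes
$$D\ddot\vartheta+\mathcal C\dot\vartheta+\nu A\dot\vartheta+L\vartheta=-mK\tilde\xi+f, \tag{27}$$
where
$$f=-\nu^{-2}Dq+\nu^{-1}\mathcal Cq+gm(\sin\theta-\vartheta)+m(K\tilde\xi-u\cos\theta).$$

Set
$$\mathcal N^2=\langle D\dot\vartheta,\dot\vartheta\rangle+\|\vartheta\|_1^2+|\tilde\xi|^2,\qquad\mathcal D^2=\|\dot\vartheta\|_1^2+\|\vartheta\|_1^2+|\tilde\xi|^2,$$
and $\Delta=\varepsilon^2+\mathcal N+\|q\|_\infty$. Then $\mathcal N\le C\mathcal D$ and $\mathcal N(0)\le Cs_0$. As long as $\Delta\le1$, (2) and the definition of $D$ give
$$\|f\|\le C(\|q\|_\infty+\Delta\mathcal D),\qquad\mathcal N\|\mathcal C^*\dot\vartheta\|\le C\Delta\mathcal D^2,\qquad\|D-D_0\|\le C\Delta. \tag{28}$$

*Step 2: coercivity.* For $v\in\mathbb R^d$ put $\Phi=\sum v_j\phi_j$ and $\Phi_1=\sum v_j\lambda_j\phi_j$. The function $\sum v_je^{\lambda_jt}\phi_j$ solves the unforced linearized equation with $\varepsilon=0$. Its energy tends to zero as $t\to-\infty$ and is strictly decreasing if $v\ne0$. Hence
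$$\langle D_0\Phi_1,\Phi_1\rangle+\langle L\Phi,\Phi\rangle<0\qquad(v\neq0).$$
So $L$ is negative definite on the $d$-dimensional span of the $\phi_j$. It is therefore coercive in $\mathcal V$ on the $L$-orthogonal complement of this span.

Write $l^2=-\langle L\Phi,\Phi\rangle$. By compactness of the unit sphere in $\mathbb R^d$ and (28), there is $\rho\in(0,1)$ such that $\langle D\Phi_1,\Phi_1\rangle\le\rho^2l^2$ when $\Delta$ is small.

Decompose $\vartheta=\Phi+\vartheta^\perp$ orthogonally with respect to $L$. Then $\sum v_j\lambda_j\tilde\xi_j=\langle D\dot\vartheta,\Phi_1\rangle+l^2$. This gives $l\le\rho\langle D\dot\vartheta,\dot\vartheta\rangle^{1/2}+C|\tilde\xi|$, and hence $l^2\le\rho\langle D\dot\vartheta,\dot\vartheta\rangle+C|\tilde\xi|^2$. It follows that
$$\langle D\dot\vartheta,\dot\vartheta\rangle+\langle L\vartheta,\vartheta\rangle+C|\tilde\xi|^2\ge c\,\mathcal N^2. \tag{29}$$

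*Step 3: a Lyapunov function.* Define
$$W_1=\tfrac12\langle D\dot\vartheta,\dot\vartheta\rangle+\tfrac12\langle L\vartheta,\vartheta\rangle,\qquad W_2=\langle D\dot\vartheta,\vartheta\rangle+\tfrac\nu2\|\vartheta\|_1^2,\qquad W_3=\tilde\xi^\top\Pi\tilde\xi .$$
From (27) and $Q(\lambda_j)\phi_j=0$,
$$\dot{\tilde\xi}_j=\lambda_j\tilde\xi_j-\langle m,\phi_j\rangle K\tilde\xi+\langle f+\mathcal C^*\dot\vartheta+\lambda_j(D_0-D)\dot\vartheta,\phi_j\rangle .$$
By (2) and (27)–(29), the following hold up to errors bounded by $C(\Delta\mathcal D^2+\|q\|_\infty\mathcal D)$:
$$\begin{aligned}
\dot W_1&\le-\tfrac\nu2\|\dot\vartheta\|_1^2+C|\tilde\xi|^2,\\
\dot W_2&\le-c\|\vartheta\|_1^2+C\|\dot\vartheta\|_1^2+C|\tilde\xi|^2,\\
\dot W_3&\le-|\tilde\xi|^2 .
\end{aligned}$$

Let $W=W_1+b_2W_2+b_3W_3$, choosing first $b_2>0$ small and then $b_3$ large. By (29), $W$ is comparable to $\mathcal N^2$. As long as $\Delta$ is below a fixed threshold,
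$$\dot W\le-cW+Cs_0^2e^{-2t/\nu}.$$
For small $\delta$ and $\varepsilon_1$, this inequality keeps $\Delta$ below the threshold. Hence $\mathcal N\le Ce^{-ct}s_0$. Since $\varepsilon\|\dot\vartheta\|\le\mathcal N$, the stated estimate follows, and Lemma 1 gives global existence. ∎

### 3.5. Main stability results

The first result uses no measurement and holds at every load.

**Theorem 1.** *Let $g,\nu,m_0>0$. Let $\theta_0\in C^1[0,1]$ satisfy $\theta_0(0)=0$ and $\theta_0'(0)\ne0$; every buckled equilibrium qualifies. For every sufficiently large $k$ there is $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$ there are $T$ and $\omega_0$ such that, for all $\omega\ge\omega_0$, the solution of (1), (8) with initial state $(\theta_0,0,0,0)$ satisfies*
$$\|\theta(t)\|_\infty\le\frac{3\sqrt{1+gM}}{m_0k}\qquad\text{for all }t\ge T .$$
*The cart remains in $[0,2\alpha/\omega]$.*

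*Proof.* Choose $k$ and $\varepsilon$ as in Propositions 1 and 2. There is $T$ such that the averaged solution has $H_d<c_k$ for $t\ge T$. We claim that, for large $\omega$, the true solution satisfies $H_d(\theta,w)<c_k$ for all $t\ge T$. Proposition 1(1) then gives the result.

Suppose that the claim fails along a sequence $\omega_j\to\infty$. By Lemma 4(1), for large $j$ there is a first time $t_j>T$ with $H_d(\theta,w)=c_k$, and $t_j\to\infty$. On $[T,t_j]$, the inequality $H_d\le c_k$ bounds $(\theta,w)$ in $\mathcal V\times L^2$.

Translate $t_j$ to zero and apply Lemma 4(2). We obtain a solution of (9) on $(-\infty,0]$ with $H_d\le c_k$ throughout and $H_d=c_k$ at time zero. Since $H_d$ is nonincreasing, it is constant. The solution is therefore an equilibrium, and $c_k$ is a critical value of $V_d$. For large $k$ we have $c_k\le-k-gM-1$, so this contradicts Proposition 1(2). ∎

We now define the global controller. Let $\theta^0=0,\theta^1,\dots,\theta^n$ be the equilibria of Remark 1. Let $\mathcal B_i$ be the closed ball of radius $r$ about $(\theta^i,0,0,0)$ in the energy norm. The controller starts in Stage 1.

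1. **Settle.** Apply $u=-z-2\dot z$ until the state belongs to some $\mathcal B_i$. If $i=0$, go to Stage 3. Otherwise go to Stage 2.
2. **Shake.** Restart the clock and apply (8) for a fixed time $T_*$. Then go to Stage 3.
3. **Balance.** Apply $u=K\xi$ from then on.

**Theorem 2.** *Let $\nu,m_0>0$, and let $g$ be any regular load. There is $\varepsilon_0=\varepsilon_0(g,\nu,m_0)>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, the parameters $k,\omega,T_*,r$ can be chosen, independently of the initial state, so that:*

1. *For every initial state in $\mathcal V\times\mathcal V\times\mathbb R^2$, the closed-loop solution is global and reaches Stage 3 in finite time. From then on, $|\mathbf x(t)|$ tends to zero exponentially.*
2. *The origin is locally exponentially stable: if $|\mathbf x(0)|\le r$, then $|\mathbf x(t)|\le Ce^{-ct}|\mathbf x(0)|$, where $C$ may depend on $\varepsilon$.*

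*Proof.* Take $\delta$ and $\varepsilon_1$ from Proposition 3. Choose $k$ so that $\delta_k\le\delta/4$ and Propositions 1 and 2 apply to each of the finitely many buckled equilibria. This order of choices is possible because $\delta$ does not depend on $\varepsilon$. Then choose $\varepsilon_0\le\varepsilon_1$ as those propositions require, and fix $\varepsilon\le\varepsilon_0$.

By Propositions 1 and 2 and Lemma 3, there is $T$ such that the averaged solutions starting from $(\theta^i,0)$, $i\ge1$, satisfy
$$\|\theta\|_\infty+\|\dot\theta\|\le\delta/2\qquad\text{for }t\ge T .$$
For large $\omega$, let $T_*\in[T,T+1]$ be a multiple of $2\pi/\omega$. At time $T_*$, the true solution starting from $(\theta^i,0,0,0)$ has $z=\dot z=0$ and $\dot\theta=w-\alpha\operatorname{Im}h_\omega(\theta)$. By Lemma 4(1), we can fix $\omega$ so that at this time
$$\|\theta\|_\infty+\|\dot\theta\|+|z|+|\dot z|<\delta. \tag{30}$$
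By Lemma 1, we can then fix $r\le\delta$ so that the balls are disjoint and (30) holds after Stage 2 for every starting point in $\mathcal B_1,\dots,\mathcal B_n$.

In Stage 1, the quantities $z,\dot z,u$ decay exponentially. By Lemma 3, the state enters some $\mathcal B_i$ in finite time. Whatever the value of $i$, Stage 3 begins at a state satisfying the hypothesis of Proposition 3. This proves (1).

If $|\mathbf x(0)|\le r$, Stage 3 begins at once. Since $s_0\le|\mathbf x(0)|$, Proposition 3 gives (2). ∎

**Remark 2.** If the cart starts at rest at the origin, it does not move in Stage 1. It stays within $2\alpha/\omega$ of the origin in Stage 2, and within $C\delta$ in Stage 3. Any prescribed interval around the origin is therefore a long enough track, provided that $\varepsilon_0$ may depend on it.

**Remark 3.** The excluded loads reflect a linear obstruction. At such a load, the linearized model with $\varepsilon=0$ has a nondecaying quantity that the input cannot affect. It is either a variable of the form $\xi_j$ with $\langle m,\phi_j\rangle=0$, or, when $L\phi=0$, the conserved quantity $\langle D_0\dot\theta,\phi\rangle+\nu\langle A\phi,\theta\rangle+\langle m,\phi\rangle\dot z$. Theorem 1 still applies at these loads.

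## 4. Conclusions and Future Research

One horizontal input globally stabilizes a sufficiently slender viscoelastic pendulum on a cart, at every load outside a locally finite set. No modes are discarded, and the number of unstable ones is arbitrary. The apparent mass, which appears in [1] as a coefficient of the linearizing feedback, is here the function that shapes the potential energy.

The results concern the ideal inextensible model with unlimited cart acceleration, and Theorem 2 uses the full state. The thresholds on $\varepsilon$ and $\omega$ come from compactness arguments and are not explicit. We therefore make no claim about the apparatus of [1]. At the required frequencies, the axial compliance of a real beam may matter. Quantitative thresholds, the cases $\varepsilon=0$ and $\nu=0$, and exact stabilization at the exceptional loads are not settled here.

## References

[1] P. S. Gandhi, P. Borja, R. Ortega, Energy shaping control of an inverted flexible pendulum fixed to a cart, *Control Engineering Practice* 56 (2016) 27–36; arXiv:1605.02991.

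[2] O. Patil, P. Gandhi, On the dynamics and multiple equilibria of an inverted flexible pendulum with tip mass on a cart, *J. Dyn. Syst. Meas. Control* 136 (2014) 041017.

[3] A. Donaire, R. Mehra, R. Ortega, S. Satpute, J. G. Romero, F. Kazi, N. M. Singh, Shaping the energy of mechanical systems without solving partial differential equations, *IEEE Trans. Automat. Control* 61 (2016) 1051–1056.

[4] E. Franco, A. Astolfi, F. Rodriguez y Baena, Robust balancing control of flexible inverted-pendulum systems, *Mech. Mach. Theory* 130 (2018) 539–551.

[5] C. Della Santina, The soft inverted pendulum with affine curvature, *Proc. 59th IEEE CDC* (2020) 4135–4142.

[6] A. Ajithkumar, *Control and Stabilization of Soft Inverted Pendulum on a Cart*, M.S. thesis, University of Maryland, 2023.

[7] D. Caradonna et al., Soft swing-up: benchmarking model-based optimal control for rigid-soft underactuated systems, arXiv:2602.03435.

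[8] N. Nair et al., Stabilizing low-stiffness soft robots at unstable equilibria: a model-based optimal control approach, arXiv:2610.17295.

[9] S. Chatterjee, A. Batra, V. Natarajan, Motion planning and approximate controllability of a moving cantilever beam with a tip-mass, arXiv:2604.10750.

[10] C. Rodriguez, G. Leugering, Boundary feedback stabilization for the intrinsic geometrically exact beam model, arXiv:1912.02543.

[11] P. L. Kapitza, Dynamic stability of a pendulum with an oscillating point of suspension, *Zh. Eksp. Teor. Fiz.* 21 (1951) 588–597.

[12] J. Baillieul, Stable average motions of mechanical systems subject to periodic forcing, *Fields Inst. Commun.* 1 (1993) 1–23.

[13] F. Bullo, Averaging and vibrational control of mechanical systems, *SIAM J. Control Optim.* 41 (2002) 542–562.

[14] A. R. Champneys, W. B. Fraser, The "Indian rope trick" for a parametrically excited flexible rod: linearized analysis, *Proc. R. Soc. Lond. A* 456 (2000) 553–570.

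[15] P. Koutsogiannakis, D. Misseroni, D. Bigoni, F. Dal Corso, Stabilization against gravity and self-tuning of an elastic variable-length rod through an oscillating sliding sleeve, *J. Mech. Phys. Solids* 181 (2023) 105452.

[16] R. E. Caflisch, J. H. Maddocks, Nonlinear dynamical theory of the elastica, *Proc. Roy. Soc. Edinburgh A* 99 (1984) 1–23.

[17] M. W. Spong, Partial feedback linearization of underactuated mechanical systems, *Proc. IEEE/RSJ IROS* (1994) 314–321.

[18] J. Simon, Compact sets in the space $L^p(0,T;B)$, *Ann. Mat. Pura Appl.* 146 (1987) 65–96.

[19] R. Triggiani, On the stabilizability problem in Banach space, *J. Math. Anal. Appl.* 52 (1975) 383–403.

[20] J.-M. Coron, E. Trélat, Global steady-state controllability of one-dimensional semilinear heat equations, *SIAM J. Control Optim.* 43 (2004) 549–569.

[21] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
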